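# Optimal Causal Effect Estimation with Noisy Treatment, Noisy Confounders and No Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal effect of a mismeasured treatment can be identifiable without instruments, replicates or knowledge of the error distribution. We determine how accurately it can then be estimated, as a function of the sample size $n$ and the noise level $\tau$. The treatment and any of the confounders may be noisy, with errors of unknown joint distribution. For a response function of $D$ variables with $\beta$ derivatives and a varying slope, the minimax rate is $n^{-\beta/(2\beta+D)}+\tau^\beta$. For average effects it is $n^{-1/2}+\tau^{2\beta}$ when $\beta>D/2$. Revealing the error distributions improves neither rate. For a single Gaussian error of unknown and fixed variance, the rates are $(\log n)^{-\beta/2}$ and $(\log n)^{-\beta}$, again the same as with a known variance. Side information does matter if the true treatment and confounders are also Gaussian. The average derivative is then root-$n$ estimable when the error variance is known, and estimable at no polynomial rate when it is unknown.

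## 1 Introduction

To estimate the effect of a continuous treatment from observational data, one regresses the outcome on the treatment and the confounders. These variables are often recorded with error. In a study of blood pressure and kidney function, for example, both long-term blood pressure and confounders such as salt intake are measured inaccurately. Errors of size $\tau$ typically bias the regression by an amount of order $\tau^2$ (Chesher, 1991). The standard corrections use side information: a known error distribution, repeated measurements, an instrument or a validation sample.

Schennach and Hu (2013) studied identification from a scalar noisy regressor and the outcome alone. Pöllänen and Marttinen (2024) added accurately measured confounders and proved identifiability of a conditionally Gaussian causal model, called CEME. In their synthetic experiments, learning the error variance was almost as good as being given it. Identifiability does not explain this, because an identifiable parameter may require arbitrarily many observations. This paper asks how much accuracy is lost by having no side information.

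The table gives the answer for $D\ge2$ regressors and smoothness $\beta$. Here $\epsilon_n=n^{-\beta/(2\beta+D)}$ is the rate of an oracle that observes the true regressors. Each entry is the minimax rate both with and without knowledge of the error distributions.

| Measurement error | Response function | Average effect ($\beta>D/2$) |
|---|---|---|
| None | $\epsilon_n$ | $n^{-1/2}$ |
| Any distribution, any regressors, level at most $\tau$ | $\epsilon_n+\tau^\beta$ | $n^{-1/2}+\tau^{2\beta}$ |
| Gaussian, treatment only, $\tau\asymp n^{-a}$ with $a\ge0$ | $\epsilon_n+(\tau^2/\log n)^{\beta/2}$ | $n^{-1/2}+(\tau^2/\log n)^{\beta}$ |

In particular, root-$n$ confidence intervals exist whenever $\tau=o(n^{-1/(4\beta)})$. Ignoring the error requires $\tau=o(n^{-1/4})$.

Several lines of earlier work are related. For a fixed noise level, Fan and Truong (1993) obtained the rate $(\log n)^{-\beta/2}$ with a known Gaussian error. Butucea and Matias (2005) showed that an unknown noise level can worsen the rate in density deconvolution. Gassiat et al. (2022) proved identification with unknown errors for signals whose tails are lighter than Gaussian, including errors-in-variables regression. Their rates for densities, and those of Capitao-Miniconi et al. (2023) for supports, are logarithmic.

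Expansions in the noise level go back to Wolter and Fuller (1982) and Chesher (1991). Carroll and Hall (2004) used them nonparametrically with known error moments. The closest work is by Evdokimov and Zeleneev. Their 2026 paper estimates error moments jointly with a finite-dimensional parameter, given overidentifying moment conditions. Their 2024 paper treats nonparametric regression on one noisy variable and obtains the rate $n^{-(\beta-1)/(2\beta+1)}+\tau^q$ with $q\in\{3,4\}$. It requires an instrument, but it permits nonclassical errors and heteroskedastic outcomes, which we exclude.

This work makes three contributions. It proves a stability inequality for the errors-in-variables model with no side information. It derives the rates in the table, with matching lower bounds, using estimators that are not told the noise level. It also exhibits a causal effect in the CEME model for which knowing the error variance changes the rate from slower than every polynomial to root-$n$. The proofs do not use any earlier identification theorem.

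## 2 Methods

### 2.1 Models for causal estimation

Let $X^*\in\mathbb R^p$ consist of the treatment, as its first coordinate, and any mismeasured confounders. Let $Z\in\mathbb R^d$, with $d\ge0$, be the remaining confounders. Put $D=p+d$, $W^*=(X^*,Z)$ and $W=(X,Z)$. We observe $n$ independent copies of $(W,Y)$, where

$$X=X^*+\Delta X,\qquad Y=\mu(W^*)+\Delta Y. \tag{1}$$

The variables $W^*$, $\Delta X$ and $\Delta Y$ are independent, and both errors have mean zero. The coordinates of $\Delta X$ may be dependent, discrete or degenerate. We pad $\Delta X$ with zeros to regard it as a vector in $\mathbb R^D$. A *model* $P$ specifies the density $f$ of $W^*$, the function $\mu$ and both error laws. Its *noise level* is $\tau_P=(\mathbb E|\Delta X|^{2\beta})^{1/(2\beta)}$.

When the confounders satisfy the backdoor criterion, $\mu$ is the mean outcome under an intervention on the true treatment, given the true confounders. We estimate $\mu$ on $S=[-1,1]^D$ in the $L^2(S)$ norm $\|\cdot\|_S$. We also estimate the average effect

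$$\theta=\int\pi(w)\mu(w)\,dw$$

for a given weight $\pi$. If $\pi$ is a probability density, $\theta$ is the value of a randomized treatment policy in a specified population. A difference of densities gives a contrast between two policies.

Fix an integer $\beta\ge3$ and a constant $L\ge1$, and put $M=2\beta-1$. For $F\in C^\beta(\mathbb R^D)$ let $\|F\|_\beta=\max_{|\alpha|\le\beta}(\|\partial^\alpha F\|_\infty+\|\partial^\alpha F\|_2)$. We take $\pi$ to be supported in the interior of $S$, with $\|\pi\|_\beta\le L$. Our assumptions are the following.

**(A1) Smoothness and overlap.** $\|f\mu^j\|_\beta\le L$ for $0\le j\le2M$, and $f\ge1/L$ on $S$.

**(A2) Moments.** $\mathbb E\big(|W^*|^{4\beta}+|\mu(W^*)|^{4\beta}+|\Delta Y|^{4\beta}\big)\le L$ and $\tau_P\le L$.

**(A3) Varying slope.** For every $b\in\mathbb R$ and every homogeneous polynomial $q$ on $\mathbb R^p$ of degree $2\le k\le M$,

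$$\|q(\nabla_x\mu)-b\|_S\ge(|q|+|b|)/L,$$

where $|q|$ is the Euclidean norm of the coefficients.

Assumption (A3) holds for some $L$ whenever $\nabla_x\mu(S)$ has an interior point. For $p=1$ it only excludes functions of the form $bx+m(z)$ on $S$, so either curvature or effect modification suffices. Some such condition is necessary. In the linear Gaussian model, the slope can be changed by order $\tau^2$ without changing the observed law (Reiersøl, 1950).

We consider three classes.

**General errors, $\mathcal P$.** All models satisfying (A1)–(A3).

**Gaussian errors, $\mathcal G$.** Models in $\mathcal P$ with $p=1$, $\Delta X\sim N(0,s^2)$ and $\Delta Y\sim N(0,\sigma^2)$, where $s,\sigma\ge0$ are unknown, that also satisfy

**(A4)** $\|\mu-m\|_S\ge1/L$ for every function $m(x,z)=m_0(z)+m_1(z)x$.

This is a quantitative form of the nonlinearity assumption in CEME. The treatment need not be conditionally Gaussian.

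**Gaussian errors and design, $\mathcal G_0$.** Models in $\mathcal G$ in which $W^*$ is Gaussian and $\nabla\mu$ is bounded.

We write $\mathcal P(\tau)$, $\mathcal G(\tau)$ and $\mathcal G_0(\tau)$ for the subclasses with $\tau_P\le\tau$. Unless stated otherwise, constants $C,c>0$ depend only on $\beta,p,d,L$, and $n$ exceeds such a constant. Primes mark the components of a second model $P'$.

### 2.2 Inference

For $0\le j\le M$ define

$$F_j(w)=f(w)\,\mathbb E[Y^j\mid W^*=w],\qquad G_j(w)=\mathbb E F_j(w-\Delta X).$$

Both have $\|\cdot\|_\beta$ norm at most $C$. The function $G_j$ is observable, since it is the density of the measure $A\mapsto\mathbb E[Y^j1_{W\in A}]$. Let $\chi$ be the characteristic function of $(W,Y)$. We compare two models through

$$\rho=\max_j\|F_j-F_j'\|_S,\qquad \eta_0=\max_j\|G_j-G'_j\|_2,\qquad \eta=\eta_0+\|\chi-\chi'\|_{L^2(N(0,I))}.$$

On $S$ we have $f=F_0\ge 1/L$, $\mu=F_1/F_0$ and $\mathbb E(\Delta Y)^j=\sum_i\binom ji(F_i/F_0)(-\mu)^{j-i}$. Hence

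$$\|f-f'\|_S+\|\mu-\mu'\|_S+\max_{j\le M}|\mathbb E(\Delta Y)^j-\mathbb E(\Delta Y')^j|\le C\rho. \tag{2}$$

Let $\mathcal I=\{\gamma\in\mathbb N^p:2\le|\gamma|\le M\}$. Derivatives indexed by $\mathcal I$ act on $x$. Put $a_\gamma=\mathbb E(\Delta X)^\gamma/\gamma!$, so that $|a_\gamma|\le\tau_P^{|\gamma|}$.

#### 2.2.1 Model fitting

Let $\ell_n=n^{-1/(2\beta+D)}$, so that $\epsilon_n=\ell_n^\beta$. Let $K_n$ be the kernel whose Fourier transform is the indicator of $\{|\xi|\le1/\ell_n\}$, and put

$$\hat G_j(w)=n^{-1}\sum_iY_i^jK_n(w-W_i).$$

Define $\hat\eta(P')$ as $\eta$ with $G_j$ replaced by $\hat G_j$ and $\chi$ by the empirical characteristic function. At the true model, Plancherel's identity gives

$$\mathbb E\,\hat\eta(P)^2\le C\big(\ell_n^{2\beta}+n^{-1}\ell_n^{-D}\big)\le C\epsilon_n^2. \tag{3}$$

The **general fit** minimizes $\hat\eta(P')+\tau_{P'}^\beta$ over $\mathcal P$. The **Gaussian fit** minimizes $\hat\eta(P')$ over $\mathcal G$. The response function of the fitted model is denoted by $\hat\mu$.

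To be precise, we fix a countable subset of the class that is dense for $\eta+|\tau_P-\tau_{P'}|$. We take its first element whose criterion is within $\epsilon_n$ of the infimum. All subsequent steps are then measurable.

#### 2.2.2 Average effects

A *test function* is a polynomial $\Psi(w,y)=\sum_{j=0}^Mg_j(w)y^j$ whose coefficients are supported in the interior of $S$ and satisfy $\|g_j\|_\beta\le C$. Given $P'$, put

$$P^*\Psi=\mathbb E_P\Psi(W^*,Y)=\sum_j\langle g_j,F_j\rangle,\qquad \Lambda_\gamma(\Psi)=\sum_j\langle\partial^\gamma g_j,F'_j\rangle.$$

When $|\gamma|>\beta$, the last pairing is defined by moving $|\gamma|-\beta$ derivatives to the second factor, or equivalently by Plancherel's identity.

**Lemma 1.** *For each $P'\in\mathcal P$ there are test functions $\Phi_\alpha$, $\alpha\in\mathcal I$, and $\Phi_\pi$ such that, for all $\gamma\in\mathcal I$ and $P\in\mathcal P$,*

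$$\Lambda_\gamma(\Phi_\alpha)=1_{\gamma=\alpha},\qquad |P^*\Phi_\alpha|\le C\rho^2,$$

$$\Lambda_\gamma(\Phi_\pi)=0,\qquad |P^*\Phi_\pi-(\theta-\theta')|\le C\rho^2.$$

Thus $\Phi_\alpha$ detects one error moment and is insensitive, to first order, to changes in $f$, $\mu$ and the outcome noise. The construction is in Appendix B.

Fit $P'$ on the first half of the sample. Let $\phi$ and $\phi'$ be the characteristic functions of $\Delta X$ and $\Delta X'$. Obtain $\tilde\Psi$ from $\Psi$ by applying the Fourier multiplier $1_{|\xi|\le1/h}/\phi'(\xi)$ to each coefficient. Here a multiplier $m$ sends $e^{i\xi\cdot w}$ to $m(\xi)e^{i\xi\cdot w}$. We use

$$h=\ell_n\vee\tau_{P'}\quad\text{(general fit)},\qquad h=\ell_n\vee\frac{s'}{\sqrt{c_0\log n}}\quad\text{(Gaussian fit)},$$

where $c_0$ is a small constant specified in Appendix D. With $\mathbb P_2$ the average over the remaining $n_2$ observations, set

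$$\hat\theta=\theta'+\mathbb P_2\tilde\Phi_\pi,\qquad \hat a_\alpha=a'_\alpha+\mathbb P_2\tilde\Phi_\alpha\quad(|\alpha|=2).$$

For $p=1$, put $\hat s^2=2\hat a_2$. This step combines Fourier deconvolution (Stefanski and Carroll, 1990) with a one-step correction on a split sample (Bickel, 1982; Chernozhukov et al., 2018).

### 2.3 Identifiability analysis

For small errors, $Y-\mu(W)\approx\Delta Y-\nabla_x\mu(W)\cdot\Delta X$. The $k$th conditional cumulant of the residual is therefore roughly a constant plus a homogeneous polynomial of degree $k$ in the slope. For $k=2$ this is the familiar heteroskedasticity induced by measurement error (Chesher, 1991). Assumption (A3) separates the two terms. The difficulty is that $\mu$ is unknown and its estimate is biased by the same error. The next proposition resolves this.

**Proposition 1.** *For all $P,P'\in\mathcal P$,*

$$\rho+\max_{\gamma\in\mathcal I}|a_\gamma-a'_\gamma|\le C\big(\eta_0+\tau_P^\beta+\tau_{P'}^\beta\big).$$

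*Proof outline.* A Taylor expansion bounds $\rho$ by the difference in error moments. Lemma 1 bounds that difference by $\rho^2$. Both bounds hold up to the right-hand side, and the quadratic term can be absorbed. Appendix B has the full proof.

With Gaussian errors, the terms $\tau_P^\beta$ and $\tau_{P'}^\beta$ can be removed.

**Proposition 2.** *For all $P,P'\in\mathcal G$ and $h>0$,*

$$\rho+|s^2-s'^2|\le C\big(e^{(s\wedge s')^2/(2h^2)}\eta+h^\beta\big).$$

*Proof outline.* We cancel the Gaussian error common to the two models and apply Proposition 1 to what remains. Its remainder is then $|s^2-s'^2|^{\beta/2}$. This can be absorbed once a compactness argument shows that the variances are close. Appendix C has the full proof.

Assumption (A4) and the normality of $\Delta Y$ enter only in the compactness argument. They can be dropped when both error variances are below a constant. In that range, and under (A1)–(A3), this confirms the conjecture of Pöllänen and Marttinen (2024) that a linear treatment effect is identifiable when its slope varies with $z$.

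## 3 Results

### 3.1 Errors of unknown distribution

**Theorem 1.** *For every $P\in\mathcal P$, the general fit satisfies*

$$\mathbb E\|\hat\mu-\mu\|_S\le C(\epsilon_n+\tau_P^\beta).$$

*If $\beta>D/2$, then also*

$$\mathbb E|\hat\theta-\theta|+\max_{|\alpha|=2}\mathbb E|\hat a_\alpha-a_\alpha|\le C(n^{-1/2}+\tau_P^{2\beta}).$$

*In that case, let $\hat v$ be the sample standard deviation of the summands of $\mathbb P_2\tilde\Phi_\pi$, and fix any $v_0>0$. If $\tau_n=o(n^{-1/(4\beta)})$, the interval $\hat\theta\pm z_{1-u/2}(\hat v+v_0)/\sqrt{n_2}$ has asymptotic coverage at least $1-u$, uniformly over $\mathcal P(\tau_n)$.*

Here $z_{1-u/2}$ is the standard normal quantile. The fit attains the oracle rate whenever the noise level is at most of the order of the oracle bandwidth $\ell_n$.

### 3.2 Gaussian errors of unknown variance

**Theorem 2.** *For every $P\in\mathcal G$, the Gaussian fit satisfies*

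$$\mathbb E\|\hat\mu-\mu\|_S\le C\Big[\epsilon_n+\Big(\frac{s^2}{\log(e+s/\ell_n)}\Big)^{\beta/2}\Big].$$

*If $\beta>D/2$, then also*

$$\mathbb E|\hat\theta-\theta|+\mathbb E|\hat s^2-s^2|\le C\Big[n^{-1/2}+\Big(\frac{s^2}{\log n}\Big)^{\beta}\Big].$$

The noise need not be small here. If $s\asymp n^{-a}$ for some $a\ge0$, the first bound has order $\epsilon_n+(s^2/\log n)^{\beta/2}$. Theorems 1 and 2 are proved in Appendix D.

### 3.3 Optimality

**Theorem 3.** *Let $D\ge2$, let $\pi$ be a fixed probability density, and let $L$ be sufficiently large. There is $c>0$, which may depend on $\pi$, such that the following hold for all $0<\tau\le1$:*

$$\inf_{\hat\mu}\sup_{\mathcal P(\tau)}\mathbb E\|\hat\mu-\mu\|_S\ge c(\epsilon_n+\tau^\beta),\qquad \inf_{\hat\theta}\sup_{\mathcal P(\tau)}\mathbb E|\hat\theta-\theta|\ge c(n^{-1/2}+\tau^{2\beta}).$$

*The same bounds hold over $\mathcal G(\tau)$ with $\tau/\sqrt{\log n}$ in place of $\tau$ on the right. All four bounds apply to estimators that are given the laws of $\Delta X$ and $\Delta Y$.*

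The proof is in Appendix E. Theorems 1–3 establish the table in Section 1.

### 3.4 A case where side information matters

In $\mathcal G_0$, consider the average causal derivative $\vartheta=\mathbb E\,\partial_x\mu(W^*)$. Let $R_n(\tau)$ be its minimax absolute error over $\mathcal G_0(\tau)$ when $s$ is unknown.

**Theorem 4.** *Let $\beta>D/2$, let $L$ be sufficiently large, and let $0<\tau\le1$. If $s$ is known, $\vartheta$ can be estimated with expected error at most $Cn^{-1/2}$ throughout $\mathcal G_0$. If $s$ is unknown, then for every $a>0$ there are $c_a>0$ and $n_a$ such that, for $n\ge n_a$,*

$$c_a\Big[n^{-1/2}+\min\Big\{n^{-a},\Big(\frac{\tau^2}{\log n}\Big)^\beta\Big\}\Big]\le R_n(\tau)\le C\Big[n^{-1/2}+\Big(\frac{\tau^2}{\log n}\Big)^\beta\Big].$$

*The lower bound holds even if $\sigma$ is known.*

Without side information, $\vartheta$ is therefore root-$n$ estimable if and only if $\tau=O(n^{-1/(4\beta)}\sqrt{\log n})$. For fixed $\tau$, no polynomial rate is possible. The proof, in Appendix F, uses a small and rapid oscillation of the response function to imitate part of the measurement error.

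## 4 Conclusion

When the slope of the response varies, knowing the error distributions does not improve the minimax rates for the response function or its weighted averages. This holds over general errors in the treatment and confounders, and for a Gaussian error in the treatment at a fixed noise level. Knowing the error variance can nevertheless be decisive once the design is assumed to be Gaussian.

The results have limitations. They rely on independent additive errors, so heteroskedastic outcome noise could be mistaken for measurement error. The optimality of Theorem 1 is in the worst case over error laws, and a particular known law can permit a faster rate. At fixed $\tau$, Theorem 4 excludes polynomial rates but does not determine the exact rate. Finally, the estimators use $\beta$ and $L$ and involve a nonconvex minimization. We make no claim about their computational cost.

# Appendix

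## A Standard results used in the proofs

**Interpolation** (Adams and Fournier, 2003, Chapter 5). For $|\gamma|\le\beta$ and $\ell>0$,

$$\|\partial^\gamma U\|_S\le C\big(\ell^{-|\gamma|}\|U\|_S+\ell^{\beta-|\gamma|}\|U\|_\beta\big). \tag{4}$$

**Two-point bound** (Tsybakov, 2009, Chapter 2). Suppose the laws of the sample under two models have total variation distance at most $1/2$, and their parameters are at distance $\Delta$. Then every estimator has expected error at least $\Delta/4$ under one of them. A Kullback–Leibler divergence of at most $1/2$ suffices.

**Regression lower bound** (Stone, 1982). Consider error-free regression with standard normal noise and a fixed design density bounded above and below on a cube. Over a $C^\beta$ ball of functions supported in that cube, the minimax $L^2$ error is at least $c\epsilon_n$.

## B Proofs of Lemma 1 and Proposition 1

### B.1 Proof of Lemma 1

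*Weights.* Fix $2\le k\le M$. Consider the functions $v_0=1$ and $v_\gamma=(\nabla_x\mu')^\gamma$ for $|\gamma|=k$. They are uniformly bounded and Lipschitz on $S$. By (A1) and (A3), their Gram matrix in $L^2(S,f'dw)$ has smallest eigenvalue at least $L^{-3}$.

Restrict each $v_\gamma$ to $[-1+2\varepsilon,1-2\varepsilon]^D$ and mollify it at scale $\varepsilon$. The result $\tilde v_\gamma$ satisfies $\|\tilde v_\gamma-v_\gamma\|_S\le C\sqrt\varepsilon$. For a small constant $\varepsilon$, the matrix $(\int\tilde v_\alpha v_\gamma f')$ therefore has a bounded inverse. Linear combinations of the $\tilde v_\gamma$ give smooth functions $\psi_\alpha$, $|\alpha|=k$, supported in the interior of $S$, such that $\|\psi_\alpha\|_\beta\le C$ and

$$\int\psi_\alpha f'=0,\qquad\int\psi_\alpha f'\,(\nabla_x\mu')^\gamma=1_{\gamma=\alpha}\quad(|\gamma|=k). \tag{5}$$

*Polynomials.* The map $q\mapsto\mathbb Eq(\cdot+\Delta Y')$ on polynomials of degree at most $M$ is triangular with unit diagonal and commutes with translations. Let $H_k$ be the preimage of $u^k$. Its coefficients are bounded, and

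$$\mathbb EH_k(u+\Delta Y')=u^k,\qquad H_k(u+y)=\sum_i\binom kiH_i(y)u^{k-i}.$$

For $|\alpha|=k$, define the test function

$$\Psi_\alpha(w,y)=\frac{(-1)^k}{k!}\psi_\alpha(w)H_k\big(y-\mu'(w)\big).$$

*Latent means.* Let $u=\mu-\mu'$ and $e_i=\mathbb EH_i(\Delta Y)$. Then $e_0=1$. For $i\ge1$ we have $\mathbb EH_i(\Delta Y')=0$, so (2) gives $|e_i|\le C\rho$. Now

$$P^*\Psi_\alpha=\frac{(-1)^k}{k!}\sum_{i=0}^k\binom kie_i\int\psi_\alpha f\,u^{k-i}.$$

For $i=k$, the integral equals $\int\psi_\alpha(f-f')=O(\rho)$ by (5). For $i=k-1\ge1$, the integral is $O(\rho)$ by (2). For $i\le k-2$, it is $O(\|u\|_S^2)$ because $u$ is bounded on $S$. Thus every term is $O(\rho^2)$.

*Derivatives.* We claim that, for $|\gamma|\le k$,

$$\Lambda_\gamma(\Psi_\alpha)=\begin{cases}0,&|\gamma|<k,\\ \int\psi_\alpha f'(\nabla_x\mu')^\gamma,&|\gamma|=k.\end{cases} \tag{6}$$

If $\mu'$ is smooth, the defining property of $H_k$ gives

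$$\Lambda_\gamma(\Psi_\alpha)=\frac{(-1)^k}{k!}\int f'(w)\,\partial_w^\gamma\big[\psi_\alpha(w)(t-\mu'(w))^k\big]\Big|_{t=\mu'(w)}dw.$$

A term in the Leibniz expansion survives only if each of the $k$ factors $t-\mu'(w)$ is differentiated. This gives (6).

For general $\mu'$, hold $\psi_\alpha$, $f'$ and the law of $\Delta Y'$ fixed, and approximate $\mu'$ by smooth functions in $C^\beta$ near the support of $\psi_\alpha$. The coefficients of $\Psi_\alpha$ and the functions $F'_j$ converge in $C^\beta$ there, so (6) passes to the limit.

By (5) and (6), the matrix $(\Lambda_\gamma(\Psi_\alpha))_{\alpha,\gamma\in\mathcal I}$, ordered by degree, is triangular with unit diagonal. Its entries are bounded, and hence so is its inverse. Applying the inverse to the $\Psi_\alpha$ gives the $\Phi_\alpha$.

Finally, let $\Psi_\pi=(\pi/f')(y-\mu')$. Then

$$P^*\Psi_\pi=\theta-\theta'+\int\pi u\,(f-f')/f'=\theta-\theta'+O(\rho^2).$$

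Take $\Phi_\pi=\Psi_\pi-\sum_{\gamma\in\mathcal I}\Lambda_\gamma(\Psi_\pi)\Phi_\gamma$. ∎

### B.2 Proof of Proposition 1

Put $t=\tau_P\vee\tau_{P'}$ and $U_j=F_j-F'_j$. The case $t=0$ is immediate. In this proof, sums over $\gamma$ run over $2\le|\gamma|<\beta$. Taylor's formula with integral remainder gives, in $L^2$,

$$G_j=F_j+\sum_\gamma(-1)^{|\gamma|}a_\gamma\partial^\gamma F_j+O(t^\beta),$$

and likewise for $P'$. In particular,

$$\rho\le\eta_0+Ct^2. \tag{7}$$

Define

$$Q_j=U_j+\sum_\gamma(-1)^{|\gamma|}(a_\gamma-a'_\gamma)\partial^\gamma F'_j. \tag{8}$$

Subtracting the two expansions gives $Q_j=G_j-G'_j-\sum_\gamma(-1)^{|\gamma|}a_\gamma\partial^\gamma U_j+O(t^\beta)$. For any $K\ge1$, inequality (4) with $\ell=Kt$ yields

$$\|Q_j\|_S\le\eta_0+C(K^{-2}\rho+K^\beta t^\beta), \tag{9}$$

with $C$ independent of $K$.

Let $2\le|\alpha|<\beta$, and let $g_j$ be the coefficients of $\Phi_\alpha$. Lemma 1 with $P=P'$ shows that $\sum_j\langle g_j,F_j'\rangle=0$. Pairing (8) with $g_j$ therefore gives

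$$\sum_j\langle g_j,Q_j\rangle=P^*\Phi_\alpha+a_\alpha-a'_\alpha.$$

Consequently,

$$|a_\alpha-a'_\alpha|\le C\big(\rho^2+\max_j\|Q_j\|_S\big). \tag{10}$$

Substituting (9) and (10) into (8), we obtain

$$\rho\le C_1\big(\rho^2+K^{-2}\rho+\eta_0+K^\beta t^\beta\big).$$

Fix $K$ with $C_1K^{-2}\le1/4$. If $C_1\rho\le1/4$, the first two terms are absorbed and $\rho\le C(\eta_0+t^\beta)$. Otherwise, (7) bounds $\eta_0+t^\beta$ below by a positive constant, and the same conclusion holds because $\rho\le C$.

The bound for $|\alpha|<\beta$ now follows from (9) and (10). For $|\alpha|\ge\beta$, use $|a_\alpha-a'_\alpha|\le2t^{|\alpha|}\le Ct^\beta$. ∎

## C Proof of Proposition 2

Write $N_\delta*$ for convolution in $x$ with $N(0,\delta)$.

**Lemma 2.** *For every $\delta_0>0$ there is $\eta_1>0$ such that $P,P'\in\mathcal G$ and $\eta\le\eta_1$ imply $|s^2-s'^2|\le\delta_0$.*

*Proof.* Otherwise there are pairs $P_k,P'_k$ with $\eta\to0$ and $s_k^2-s_k'^2>\delta_0$. By the Arzelà–Ascoli theorem, pass to a subsequence along which the variances converge and $f_k$ and $f_k\mu_k$ converge locally uniformly. Do the same for the primed models.

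Let $f=\lim f_k$. Let $\mu=\lim\mu_k$ on $\{f>0\}$, and set $\mu=0$ elsewhere. For real $\lambda$, the functions $f_ke^{i\lambda\mu_k}$ converge pointwise to the continuous function $fe^{i\lambda\mu}$. By (A1) and the tightness in (A2), they also converge in $L^1$.

The two limit models thus have the same observed characteristic function. With $\delta=s^2-s'^2>0$, cancelling Gaussian factors gives

$$f'e^{i\lambda\mu'}=e^{(\sigma'^2-\sigma^2)\lambda^2/2}\,N_\delta*(fe^{i\lambda\mu})$$

everywhere, since both sides are continuous. Fix $z\in[-1,1]^d$. The right-hand side extends to an entire function $E_\lambda$ of $x$. With $\kappa=1+\sigma'^2$, it satisfies

$$|E_\lambda(x)|\le L\exp\Big(\frac{\kappa\lambda^2}2+\frac{(\operatorname{Im}x)^2}{2\delta}\Big). \tag{11}$$

The identity $E_1/E_0=(E_{1/N}/E_0)^N$ holds on $[-1,1]$ for every positive integer $N$, and hence holds between meromorphic functions. The order of any zero or pole of $E_1/E_0$ is thus divisible by every $N$, so there are none. Hence $E_1/E_0=e^{im}$ for an entire function $m$. By continuity we can choose $m=\mu'(\cdot,z)$ on $[-1,1]$. It follows that $E_\lambda=E_0e^{i\lambda m}$ on $\mathbb C$.

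Taking $\lambda=-\operatorname{Im}m(x)/\kappa$ in (11) gives

$$\log|E_0(x)|\le\log L+\frac{(\operatorname{Im}x)^2}{2\delta}-\frac{(\operatorname{Im}m(x))^2}{2\kappa}.$$

Write $m(x)=\sum_km_kx^k$ and average over $|x|=r$. The function $\log|E_0|$ is subharmonic and $E_0(0)\ge1/L$, so

$$\frac1{4\kappa}\sum_{k\ge1}|m_k|^2r^{2k}\le2\log L+\frac{r^2}{4\delta}.$$

Letting $r\to\infty$ shows that $m$ is affine. Thus $\mu'$ is affine in $x$ on $S$. Since $\mu_k'\to\mu'$ uniformly on $S$, this contradicts (A4). ∎

To prove the proposition, assume that $\delta=s^2-s'^2\ge0$. Replace the measurement error of $P$ by $N(0,\delta)$ and that of $P'$ by zero. Both new models belong to $\mathcal P$, and their latent functions $F_j,F'_j$ are unchanged. With $V_j=N_\delta*F_j-F'_j$, Proposition 1 gives

$$\rho+\delta\le C_2\big(\max_j\|V_j\|_2+\delta^{\beta/2}\big).$$

We have $N_{s'^2}*V_j=G_j-G'_j$ and $\|V_j\|_\beta\le C$. Splitting the Fourier integral at $|\xi_1|=1/h$ gives

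$$\|V_j\|_2\le e^{s'^2/(2h^2)}\eta+Ch^\beta.$$

Since $\beta\ge3$, we can choose $\delta_0$ with $C_2\delta_0^{\beta/2-1}\le1/2$. If $\eta\le\eta_1$, Lemma 2 lets us absorb the term $\delta^{\beta/2}$. If $\eta>\eta_1$, the claim follows from $\rho+\delta\le C$. ∎

## D Proofs of Theorems 1 and 2

In this appendix, $P'$ is the fitted model. Using half of the sample changes only constants.

**Lemma 3.** *Let $h\le\ell\le C$ and $\rho\le C\ell^\beta$. Suppose that there are numbers $r_\gamma$ with $|r_\gamma|\le C\ell^{\max(\beta,|\gamma|)}$ and*

$$\Big|\frac{\phi(\xi)}{\phi'(\xi)}-1-\sum_{\gamma\in\mathcal I}r_\gamma(i\xi)^\gamma\Big|\le B|\xi|^{2\beta}\quad\text{for }|\xi|\le1/h.$$

*Then, for a new observation from $P$,*

$$|\mathbb E_P\tilde\Phi_\pi(W,Y)-(\theta-\theta')|+|\mathbb E_P\tilde\Phi_\alpha(W,Y)-r_\alpha|\le C(B+\ell^{2\beta}).$$

*Proof.* Let $\Psi$ be a test function. By independence, $\mathbb E_P\tilde\Psi(W,Y)=\sum_j\langle Tg_j,F_j\rangle$, where $T$ has multiplier $1_{|\xi|\le1/h}\phi/\phi'$. Write $\mathcal F$ for the Fourier transform. By Cauchy–Schwarz,

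$$\int|\xi|^{2\beta}|\mathcal Fg_j||\mathcal FF_j|\le C.$$

Replacing $\phi/\phi'$ by the polynomial therefore costs at most $CB$. Removing the cutoff costs at most

$$C\Big(h^{2\beta}+\sum_\gamma|r_\gamma|h^{2\beta-|\gamma|}\Big)\le C\ell^{2\beta}.$$

What remains is $P^*\Psi+\sum_\gamma r_\gamma\sum_j\langle\partial^\gamma g_j,F_j\rangle$. Moving $(|\gamma|-\beta)_+$ derivatives to the second factor and using (4) gives

$$|r_\gamma\langle\partial^\gamma g_j,F_j-F'_j\rangle|\le C\ell^{\max(\beta,|\gamma|)}\ell^{\beta-(|\gamma|-\beta)_+}=C\ell^{2\beta}.$$

Hence $\mathbb E_P\tilde\Psi=P^*\Psi+\sum_\gamma r_\gamma\Lambda_\gamma(\Psi)+O(B+\ell^{2\beta})$. Now apply Lemma 1. ∎

### D.1 Proof of Theorem 1

*Response function.* The definition of the general fit and the triangle inequality give

$$\eta+\tau_{P'}^\beta\le2\hat\eta(P)+\tau_P^\beta+\epsilon_n. \tag{12}$$

The first claim follows from Proposition 1, (2) and (3).

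*Bias of the correction.* Condition on the first half of the sample. Put $t=\tau_P\vee\tau_{P'}$ and $\ell^\beta=\eta+(t\vee h)^\beta$. Proposition 1 gives $\rho\le C\ell^\beta$. For $|\xi|\le1/h$ we have

$$|\phi'(\xi)-1|\le\tau_{P'}^2|\xi|^2/2\le1/2.$$

Let $r_\gamma$ be the coefficients of the formal power series

$$\Big(1+\sum_{\mathcal I}a_\gamma u^\gamma\Big)\Big/\Big(1+\sum_{\mathcal I}a'_\gamma u^\gamma\Big).$$

Then $r_\alpha=a_\alpha-a'_\alpha$ for $|\alpha|=2$. By homogeneity, $|r_\gamma|\le Ct^{|\gamma|}$. Also, $|r_\gamma|\le C\max_\alpha|a_\alpha-a'_\alpha|\le C\ell^\beta$ by Proposition 1.

The remainder condition of Lemma 3 holds with $B=Ct^{2\beta}$. For $t|\xi|\le1$, this follows from Taylor's formula for $\phi$ and $\phi'$ and from $|\phi'|\ge1/2$. For $t|\xi|>1$, each term is separately $O((t|\xi|)^{2\beta})$.

The conditional biases of $\hat\theta$ and $\hat a_\alpha$ are thus at most $C\ell^{2\beta}$. By (3) and (12),

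$$\mathbb E\ell^{2\beta}\le C(\epsilon_n^2+\tau_P^{2\beta}).$$

Since $\beta>D/2$, we have $\epsilon_n^2=o(n^{-1/2})$.

*Variance and coverage.* The condition $\beta>D/2$ also gives $\|\mathcal Fg_j\|_1\le C$. Each corrected test function is therefore bounded by $C(1+|y|^M)$. By (A2), the summands have uniformly bounded conditional moments of order $4\beta/M>2$. This proves the second claim.

Let $v$ be the conditional standard deviation of the summands of $\mathbb P_2\tilde\Phi_\pi$. The moment bound gives $\hat v-v\to0$ in probability, uniformly. The conditional law of $\sqrt{n_2}$ times the centered average is uniformly within $o(1)$ of $N(0,v^2)$ in bounded-Lipschitz distance. Indeed, Lyapunov's theorem applies along subsequences where $v$ stays away from zero, and Chebyshev's inequality applies where $v\to0$. The bias is $o_P(n^{-1/2})$ uniformly over $\mathcal P(\tau_n)$. The margin $v_0$ absorbs these errors, which proves the coverage claim. ∎

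### D.2 Proof of Theorem 2

*Response function.* The Gaussian fit has $\eta\le2\hat\eta(P)+\epsilon_n$, so $\mathbb E\eta^2\le C\epsilon_n^2$. Apply Proposition 2 with $h=\ell_n\vee\big(s/\sqrt{\log(e+s/\ell_n)}\big)$. The first claim follows from

$$e^{s^2/(2h^2)}\epsilon_n\le(e+s/\ell_n)^{1/2}\ell_n^\beta\le Ch^\beta.$$

*Bias of the correction.* Choose $0<c_0<1/(4\beta+1)$ so small that $n^{3c_0/2}\epsilon_n^2\le n^{-1/2}$. Now let $h$ be as in Section 2.2.2, and define $h_*$ in the same way with $s$ in place of $s'$. Put

$$\delta=|s^2-s'^2|,\qquad\bar\eta=n^{c_0/2}\eta,\qquad\ell^\beta=h^\beta+\rho+\delta.$$

Proposition 2 gives

$$\rho+\delta\le C\big(\bar\eta+(h\wedge h_*)^\beta\big). \tag{13}$$

Since $h^2\le h_*^2+\delta$, it follows that $\ell^\beta\le C(\bar\eta+h_*^\beta)$.

Here $\phi/\phi'=\exp\{(s^2-s'^2)(i\xi_1)^2/2\}$. Lemma 3 applies with odd coefficients zero and

$$r_{2k}=\frac{(s^2-s'^2)^k}{2^kk!},\qquad B=\delta^\beta\exp\frac{(s'^2-s^2)_+}{2h^2}.$$

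If $\delta\le h^2$, then $B\le2h^{2\beta}$. If $\delta>h^2$, then (13) gives $\delta\le C\bar\eta$, because $\beta>2$ and $h\to0$ uniformly. In that case $B\le Cn^{c_0/2}\bar\eta^2$.

In both cases the conditional bias is at most $C(h_*^{2\beta}+n^{3c_0/2}\eta^2)$. Its expectation has the required order.

*Variance.* Cauchy–Schwarz gives $\int_{|\xi|>1/s'}|\mathcal Fg_j|\le C(s')^{\beta-D/2}\le C\sqrt{s'}$. The multiplier is at most $e^{1/2}$ for $|\xi|\le1/s'$, and at most $n^{c_0/2}$ everywhere. The conditional standard deviation of either estimator is therefore at most

$$Cn^{-1/2}\big(1+n^{c_0/2}\sqrt{s'}\big).$$

If $s'\le n^{-c_0}$, this is $O(n^{-1/2})$. Otherwise

$$h^{2\beta}\ge n^{-2\beta c_0}(c_0\log n)^{-\beta}\ge n^{-1/2+c_0/2},$$

and the standard deviation is $O(h^{2\beta})$. Since $h^{2\beta}\le C(\bar\eta^2+h_*^{2\beta})$, taking expectations completes the proof. ∎

## E Proof of Theorem 3

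*A base model.* Let $k$ be a positive, even Schwartz density whose Fourier transform is supported in $[-1,1]$. To construct one, take the inverse transform of a nonzero real even smooth function supported in $[-1/2,1/2]$, square it, convolve with a Gaussian and normalize.

Put $f_0(w)=\prod_ik(w_i)$ and $\Delta Y\sim N(0,1)$. After a reflection, we may assume that $\pi$ has positive mass on $\{w_D>0\}$. Choose a smooth $\mu_0$ supported in $S\cap\{w_D<0\}$ that equals $|x|^2$ on some ball. This ball ensures (A3), and (A4) when $p=1$, in all the models below.

With no measurement error, Stone's bound for perturbations of $\mu_0$ inside $S\cap\{w_D>0\}$ gives the term $\epsilon_n$. The pair $\mu_0$ and $\mu_0+n^{-1/2}$ gives the term $n^{-1/2}$.

*Three alternatives.* Let $A_0$ be smooth, with $0\le A_0\le1$, positive on $(0,1)$ and zero elsewhere. For $\omega\ge2$, put $A=\omega^{-\beta}A_0(w_D)$ and $t=\omega w_1$. Define

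$$\begin{aligned}
f_1&=f_0,&\mu_1&=\mu_0+A\cos t,\\
f_2&=f_0,&\mu_2&=\mu_0-A\cos t,\\
f_3&=f_0(1+A\cos t),&\mu_3&=\mu_0+A\cos(t+A\sin t).
\end{aligned}$$

The function $f_3$ is a density because $\mathcal Fk(\omega)=0$. The smoothness, overlap and moment bounds hold uniformly in $\omega$.

We have $\mu_1-\mu_3=A^2\sin^2t+O(A^3)$. By the Riemann–Lebesgue lemma, there is $\omega_0\ge2$ such that, for $\omega\ge\omega_0$,

$$\|\mu_1-\mu_2\|_S\ge c\omega^{-\beta},\qquad\theta_1-\theta_3\ge c\omega^{-2\beta}. \tag{14}$$

Give all three models the same measurement error, with law $\nu$ in the first coordinate and zero in the others. Their observed densities agree on $\{w_D\le0\}$. On $\{w_D>0\}$ they have the form

$$\prod_{i>1}k(w_i)\sum_{l\in\mathbb Z}q_l(y,w_D)\,\big[\nu*(ke^{il\omega\,\cdot})\big](w_1).$$

With $\varphi$ the standard normal density, the $q_l$ are the Fourier coefficients in $t$ of, respectively,

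$$\varphi(y-A\cos t),\qquad\varphi(y+A\cos t),\qquad(1+A\cos t)\,\varphi\big(y-A\cos(t+A\sin t)\big).$$

The coefficient $q_0$ is the same in all three cases, by a half-period shift and the substitution $t\mapsto t+A\sin t$. Also $\int|q_l|\,dy\le1$. The total variation distance between any two of the observed laws is therefore at most

$$\sum_{l\ne0}\|\nu*(ke^{il\omega\,\cdot})\|_1. \tag{15}$$

*General errors.* Let $\nu$ be the law of $b\tau T$, where $T$ has density $k$ and $b=(\mathbb ET^{2\beta})^{-1/(2\beta)}$. Take $\omega=\omega_0+1/(b\tau)$. In each term of (15), the two factors have disjoint Fourier supports. The three observed laws thus coincide. Since $\omega\asymp1/\tau$, (14) gives the terms $\tau^\beta$ and $\tau^{2\beta}$.

*Gaussian errors.* Let $\nu=N(0,s^2)$ have noise level $\tau$, so that $s\asymp\tau$ and $s\le1$. Take $\omega=\omega_0+6\sqrt{\log n}/s$. The Fourier transform of the $l$th function in (15) is supported in $\{|\xi|\ge|l|\omega/2\}$. The inequality

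$$\|g\|_1\le C\big(\|\mathcal Fg\|_2+\|\partial_\xi\mathcal Fg\|_2\big)$$

bounds that term by $Ce^{-s^2l^2\omega^2/16}$. Hence (15) is $O(n^{-2})$, and the laws of the samples are at distance $O(n^{-1})$. Since $\omega\asymp\sqrt{\log n}/\tau$, the two-point bound and (14) give the result.

Each comparison uses models with identical error laws, so revealing these laws does not affect the bounds. ∎

## F Proof of Theorem 4

*Upper bounds.* Gaussian integration by parts gives

$$\vartheta=e_1^\top\big(\operatorname{Cov}(W)-s^2e_1e_1^\top\big)^{-1}\operatorname{Cov}(W,Y),$$

where $e_1$ is the first coordinate vector. The inverted matrix is $\operatorname{Cov}(W^*)$. By (A1) and (A2), its eigenvalues lie in $[1/C,C]$.

Insert sample covariances and either $s^2$ or $\hat s^2$, and clip the eigenvalues to this interval. The expected error is at most $Cn^{-1/2}$ when $s$ is known. Otherwise it is at most $C(n^{-1/2}+\mathbb E|\hat s^2-s^2|)$, and Theorem 2 applies.

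*A periodic function with normal moments.* Let $V\sim N(0,1)$ and fix an integer $N\ge\max(2,4\beta/a)$. We claim that there is a smooth $2\pi$-periodic function $\zeta$ whose $j$th power has period average $\mathbb EV^j$ for $1\le j<N$.

The vectors of these averages, as $\zeta$ ranges over $C_c^\infty(0,2\pi)$, form a convex set: two functions can be compressed onto adjacent intervals. The closure of this set contains the curve $(u,\dots,u^{N-1})$, and hence its closed convex hull. The normal moment vector is interior to that hull. Otherwise, a supporting hyperplane would give a nonzero nonnegative polynomial with normal expectation zero. A convex set in finite dimension contains the interior of its closure, which proves the claim.

*Two models.* In the first model, let $W^*\sim N(0,I)$, $\Delta Y\sim N(0,1)$ and $\Delta X\sim N(0,s^2)$ with noise level $\tau$. Its response function $\mu_0$ is smooth, compactly supported and bounded by one. We choose it to equal $x^2$ on a ball in $S$ and to have $\vartheta\ne0$. Comparing $\mu_0$ with $(1+n^{-1/2})\mu_0$ gives the lower bound $cn^{-1/2}$.

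Put

$$\omega=n^{a/(2\beta)}\vee\frac{8\sqrt{\log n}}s,\qquad\delta=c_N\omega^{-2\beta},\qquad\lambda=\frac1{1+\delta},\qquad v=\frac\delta{1+\delta},$$

where $c_N=(1+\|\zeta\|_{C^\beta})^{-2}$. Then $\delta\le s^2/2$.

Split $\Delta X$ into independent Gaussian parts with variances $\delta$ and $s^2-\delta$. Let $T$ be $X^*$ plus the first part, and call the second part $U$. The first model can then be written as

$$X=T+U,\qquad Y=\mu_0(\lambda T+\sqrt v\,V,Z)+\Delta Y,$$

where $T\sim N(0,1+\delta)$ and $T,U,V,Z,\Delta Y$ are independent.

In the second model, the true treatment is $T$, the measurement error is $U$, and the response function is

$$\mu'(t,z)=\mu_0\big(\lambda t+\sqrt v\,\zeta(\omega t),z\big).$$

By the choice of $c_N$, its $C^\beta$ norm is bounded independently of $N$. It converges to $\mu_0$ in $C^1$ as $n\to\infty$. Both models therefore belong to $\mathcal G_0(\tau)$ for large $L$ and $n$.

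*Distance between the observed laws.* The law of $W$ is the same in both models. Given $W$, the variable $T$ is normal with variance

$$(1+\delta)(s^2-\delta)/(1+s^2)\ge s^2/4.$$

Fix $y$ and $z$, and put $g(u)=\varphi(y-\mu_0(u,z))$. For $j\ge1$, the derivative $g^{(j)}$ is supported in a fixed interval and bounded by $C_je^{-y^2/4}$. By Taylor's formula, the two conditional densities of $Y$ at $y$ differ by

$$\sum_{j=1}^{N-1}\frac{v^{j/2}}{j!}\,\mathbb E\Big[g^{(j)}(\lambda T)\big(\zeta(\omega T)^j-\mathbb EV^j\big)\,\Big|\,W\Big]+O_N\big(v^{N/2}e^{-y^2/4}\big).$$

Each function $\zeta^j-\mathbb EV^j$ has an absolutely convergent Fourier series with no constant term. Write $g^{(j)}(\lambda\,\cdot)$ as a Fourier integral and split it at frequency $\omega/2$. For every integer $l\ne0$, this gives

$$\Big|\mathbb E\big[g^{(j)}(\lambda T)e^{il\omega T}\mid W\big]\Big|\le C_Ne^{-y^2/4}\big(e^{-s^2\omega^2/32}+\omega^{-N}\big)\le C_Ne^{-y^2/4}n^{-2}.$$

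Also $v^{N/2}\le n^{-2}$. Integrating over $y$ and $W$ shows that the observed laws are at total variation distance $O_N(n^{-2})$.

*Separation.* We have $\vartheta=\mathbb E[XY]$ and $\vartheta'=\mathbb E'[XY]/(1+\delta)$. By Cauchy–Schwarz and the total variation bound, $|\mathbb E[XY]-\mathbb E'[XY]|=O_N(n^{-1})$.

If $\delta\ge n^{-1/2}$, then $|\vartheta-\vartheta'|\ge c\delta$ for large $n$, and the two-point bound gives $R_n(\tau)\ge c\delta$. If $\delta<n^{-1/2}$, the same inequality follows from the bound $cn^{-1/2}$. Finally, $\delta\ge c_a\min\{n^{-a},(\tau^2/\log n)^\beta\}$. ∎
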